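# An elementary proof of the convergence rate bound for the modified Kaplan–Meier estimator in mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost sure error bound of Maĭboroda and Khizanov for the modified Kaplan–Meier estimator is derived from Hoeffding's inequality and one summation by parts. The assumptions are the original ones: the weights are unbiased, their largest modulus $\bar a_n$ satisfies $\bar a_n^2\sqrt{\ln n/n}\to0$, and the interval of estimation ends before the upper endpoint of the observed durations of the component. The proof also improves the order of the bound from $\bar a_n^3\sqrt{\ln n/n}$ to $\bar a_n^2\sqrt{\ln n/n}$.

## 1. Introduction

Censored lifetimes are sometimes sampled from several populations, with only the probabilities of membership known for each subject. To estimate the lifetime distribution of one population, Maĭboroda and Khizanov [1] inserted the weights of the theory of mixtures with varying concentrations [2] into the Kaplan–Meier estimator [3]. Their main theorem bounds the uniform error of this estimator almost surely. Asymptotic normality was later established in [4].

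For the ordinary Kaplan–Meier estimator with continuous distributions, the rate $\sqrt{\ln n/n}$ is due to Földes and Rejtő [5]. Exponential inequalities are given in [6] and, for non-identically distributed data, in [7]. The difficulty with mixtures is that the weights may be negative and may grow with $n$. The estimator then need not be monotone or take values in $[0,1]$.

The proof in [1], which is the only earlier proof of that theorem known to us, imports three results:

- the representation of a survival function as the product-integral of its hazard;
- a continuity inequality for product-integrals from Gill and Johansen [8];
- a uniform bound for bivariate weighted empirical distribution functions.

It then estimates the error, the supremum and the variation of an empirical hazard function.

The proof below needs none of these, and it uses no hazard functions, Stieltjes calculus or martingales. We write the relative error of the estimator as a finite linear combination of values of $Z-1$, where $Z$ is a weighted average of independent bounded terms and $\mathsf EZ=1$. Apart from basic measure theory, only Hoeffding's inequality is quoted.

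The ingredients are classical. The average $Z$ comes from Efron's self-consistency equation [9], evaluated at the true survival function. Its mean, and a recursion equivalent to (8) below, can be found for unweighted samples in Strawderman and Baer [10, Sections 2.1–2.2]. Identity (7) is a discrete form of the Duhamel equation, which is combined with integration by parts in [8]. Lemma 4.1 is the usual Glivenko–Cantelli bracketing argument. Our contribution is to combine these so that the hazard is bypassed and no preliminary bound on the estimator is needed.

The model and the theorem are stated in Section 2. Section 3 contains the deterministic half of the proof and Section 4 the probabilistic half.

## 2. Setting of the problem

There are $M$ components. In the $m$th one, the life duration and the censor are independent nonnegative random variables with distributions $F_m$ and $G_m$. These distributions are arbitrary, so atoms and ties are allowed. The same letters denote the distribution functions, and $\bar F_m=1-F_m$, $\bar G_m=1-G_m$.

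The $j$th of $n$ subjects belongs to the $m$th component with a known probability $w_j^m$, where $\sum_m w_j^m=1$. Thus its duration and censor $(\xi_j,c_j)$ have the joint law $\sum_m w_j^m\,F_m\otimes G_m$. These pairs are independent for $j=1,\dots,n$. One observes
$$\xi_j^*=\xi_j\wedge c_j=\min(\xi_j,c_j),\qquad \delta_j=\mathbf 1\{\xi_j\le c_j\}.$$
The pairs and the concentrations may depend on $n$, and nothing is assumed about the dependence between samples of different sizes.

Fix a component $k$. Let $a_1^k,\dots,a_n^k$ be nonrandom real weights, also depending on $n$, that satisfy the unbiasedness condition
$$\frac1n\sum_{j=1}^n a_j^k w_j^m=\mathbf 1\{m=k\},\qquad m=1,\dots,M. \tag{1}$$
The modified Kaplan–Meier estimator is
$$\hat F_{k,n}(t)=1-\prod_{0\le s\le t}\Big(1-\frac{\Delta\hat N_{k,n}(s)}{\hat Y_{k,n}(s)}\Big), \tag{2}$$
where
$$\Delta\hat N_{k,n}(s)=\frac1n\sum_{j=1}^n a_j^k\mathbf 1\{\xi_j^*=s,\ \delta_j=1\},\qquad \hat Y_{k,n}(s)=\frac1n\sum_{j=1}^n a_j^k\mathbf 1\{\xi_j^*\ge s\}.$$
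A factor with $\hat Y_{k,n}(s)=0$ is read as 1. Only finitely many factors differ from 1. This is the product-integral of [1, formula (6)], written out; the endpoint $s=0$ is discussed in Remark 4.1.

Write
$$\varkappa_n=\sqrt{\frac{\ln n}{n}},\qquad \bar a_n^k=\max_{j\le n}|a_j^k|,\qquad \tau_k=\sup\{t:\bar F_k(t)\bar G_k(t)>0\}.$$
Since $\varkappa_1=0$, we take $n\ge2$ throughout. Summing (1) over $m$ gives
$$\frac1n\sum_{j=1}^n a_j^k=1,\qquad\text{and hence}\qquad \bar a_n^k\ge1. \tag{3}$$

**Theorem 2.1.** *Assume (1), let $0<T_k<\tau_k$, and suppose that $\varkappa_n(\bar a_n^k)^2\to0$. Then, for some almost surely finite random variable $\eta>0$ and all $n\ge2$,*
$$\sup_{t\in[0,T_k]}|\hat F_{k,n}(t)-F_k(t)|\le\eta\,\varkappa_n(\bar a_n^k)^2\le\eta\,\varkappa_n(\bar a_n^k)^3. \tag{4}$$

The bound with the cube is Theorem 2.1 of [1]. The bound with the square shows that the hypotheses of that theorem already imply consistency.

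Let $\Gamma_n=\big(\frac1n\sum_j w_j^mw_j^l\big)_{m,l=1}^M$. If $\det\Gamma_n\neq0$, the minimax weights used in [1] are $a_j^k=\sum_m(\Gamma_n^{-1})_{km}w_j^m$.

**Corollary 2.1.** *For the minimax weights, if $\varkappa_n(\det\Gamma_n)^{-2}\to0$ and $0<T_k<\tau_k$, then $\hat F_{k,n}\to F_k$ uniformly on $[0,T_k]$ almost surely.*

These weights satisfy (1). The entries of $\Gamma_n$ lie in $[0,1]$, so Cramer's rule gives $\bar a_n^k\le(M-1)!/\det\Gamma_n$, and the theorem applies. The corresponding corollary in [1] requires $\varkappa_n(\det\Gamma_n)^{-3}\to0$.

## 3. Auxiliary results

We shorten the notation to
$$T=T_k,\quad a_j=a_j^k,\quad a=\bar a_n^k,\quad S=\bar F_k,\quad \hat S=1-\hat F_{k,n},\quad \hat Y=\hat Y_{k,n},$$
and write $\|\cdot\|$ for the supremum norm on $[0,T]$. Let $\sigma=\bar F_k(T)\bar G_k(T)$, so that $0<\sigma\le S\le1$ on $[0,T]$. For $t\le T$ define
$$Z(t)=\frac1n\sum_{j=1}^n a_j\,\frac{\mathbf 1\{\xi_j>t\wedge c_j\}}{S(t\wedge c_j)}. \tag{5}$$
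We shall bound the relative error $D=\|\hat S/S-1\|$. It is finite, because $\hat S$ takes finitely many values, and $\|\hat F_{k,n}-F_k\|\le D$.

**Lemma 3.1.** *For every sample such that $\hat Y\ge\sigma/2$ on $[0,T]$,*
$$D\le\frac{6a}{\sigma^2}\,\|Z-1\|\,(1+D). \tag{6}$$

*Proof.* Fix $t\in[0,T]$. Let $t_1<\dots<t_r=t$ consist of $t$ and the distinct values $\xi_j^*<t$, and put $t_0=-1$. Denote by $S_i,\hat S_i,Z_i$ the values of $S,\hat S,Z$ at $t_i$. Then $S_0=\hat S_0=1$, and $Z_0=1$ by (3). For $1\le i\le r$ put
$$y_i=\hat Y(t_i),\qquad d_i=\Delta\hat N_{k,n}(t_i),\qquad e_i=\frac1n\sum_{j=1}^n a_j\mathbf 1\{\xi_j^*=t_i,\ \delta_j=0\},\qquad b_i=\frac{\hat S_{i-1}}{y_i}.$$
Definition (2) says that $\hat S_i=b_i(y_i-d_i)$.

Compare the $j$th fraction in (5) at $t_{i-1}$ and at $t_i$. If $\xi_j^*\le t_{i-1}$, it does not change: either $c_j\le t_{i-1}$, or both numerators vanish. Otherwise $\xi_j^*\ge t_i$, and the fraction changes from $1/S_{i-1}$ to $\mathbf 1\{\xi_j>t_i\}/S_i$. The last indicator vanishes exactly when $\xi_j^*=t_i$ and $\delta_j=1$. Hence
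$$Z_i-Z_{i-1}=\frac{y_i-d_i}{S_i}-\frac{y_i}{S_{i-1}},$$
and multiplication by $b_i$ gives
$$b_i(Z_i-Z_{i-1})=\frac{\hat S_i}{S_i}-\frac{\hat S_{i-1}}{S_{i-1}}. \tag{7}$$
For $i<r$ we have $y_i-d_i=y_{i+1}+e_i$. Thus $b_{i+1}y_{i+1}=\hat S_i=b_i(y_{i+1}+e_i)$, that is,
$$b_{i+1}-b_i=\frac{b_ie_i}{y_{i+1}}. \tag{8}$$
Add the equalities (7), sum by parts, and use (8):
$$\frac{\hat S(t)}{S(t)}-1=b_r(Z_r-1)-\sum_{i=1}^{r-1}\frac{b_ie_i}{y_{i+1}}\,(Z_i-1). \tag{9}$$
Since $|\hat S_{i-1}|\le1+D$ and $y_i\ge\sigma/2$, we have $|b_i|\le2(1+D)/\sigma$. Also $\sum_i|e_i|\le a$. The modulus of (9) is therefore at most
$$\frac{2(1+D)}{\sigma}\Big(1+\frac{2a}{\sigma}\Big)\|Z-1\|.$$
As $1\le a/\sigma$ and $t$ was arbitrary, (6) follows. ∎

## 4. Proof of Theorem 2.1

We use Hoeffding's inequality [11, Theorem 2] in the following form. If $V_1,\dots,V_n$ are independent and each takes values in a nonrandom interval of length at most $a$, then
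$$\mathsf P\Big(\frac1n\sum_{j=1}^n(V_j-\mathsf EV_j)\ge x\Big)\le e^{-2nx^2/a^2},\qquad x>0. \tag{10}$$

**Lemma 4.1.** *Let $U_1,\dots,U_n$ be independent random processes on $[0,T]$ with nondecreasing paths and values in $[0,1]$. Put $X(t)=\frac1n\sum_j a_j(U_j(t)-\mathsf EU_j(t))$. Then $\|X\|\le3a\varkappa_n$ outside an event of probability at most $3n^{-7}$.*

*Proof.* The function $u(t)=\sum_j\mathsf EU_j(t)$ is nondecreasing with values in $[0,n]$. The level sets of its integer part split $[0,T]$ into at most $n+1$ intervals, some possibly single points. Let $I$ be one of them. By monotonicity, the supremum and infimum of each $U_j$ over $I$ are its values or one-sided limits at the ends of $I$. So they are measurable, and bounded convergence gives
$$\sum_{j=1}^n\mathsf E\Big(\sup_I U_j-\inf_I U_j\Big)=\sup_I u-\inf_I u\le1.$$
Put $V_j=\sup_{t\in I}a_jU_j(t)$. For $t\in I$ we have $0\le V_j-a_jU_j(t)\le a(\sup_IU_j-\inf_IU_j)$, whatever the sign of $a_j$. Hence
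$$\sup_I X\le\frac1n\sum_{j=1}^n(V_j-\mathsf EV_j)+\frac an.$$
Each $V_j$ lies between $0$ and $a_j$, and $1/n\le\varkappa_n$. By (10) with $x=2a\varkappa_n$, the right side exceeds $3a\varkappa_n$ with probability at most $n^{-8}$. The same argument applies to $-X$. The total probability over all intervals and both signs is at most $2(n+1)n^{-8}\le3n^{-7}$. ∎

We can now prove the theorem. By (1), every bounded Borel function $f$ satisfies
$$\mathsf E\,\frac1n\sum_{j=1}^n a_jf(\xi_j,c_j)=\iint f(x,c)\,F_k(dx)\,G_k(dc).$$
In particular, for $t\in[0,T]$,
$$\mathsf E\hat Y(t)=\bar F_k(t-)\bar G_k(t-)\ge\sigma,\qquad \mathsf EZ(t)=\int\frac{S(t\wedge c)}{S(t\wedge c)}\,G_k(dc)=1.$$
Apply Lemma 4.1 with the following three choices of $U_j(t)$, each nondecreasing with values in $[0,1]$:
$$\mathbf 1\{\xi_j^*<t\},\qquad \frac{\sigma}{S(t\wedge c_j)},\qquad \frac{\sigma\,\mathbf 1\{\xi_j\le t\wedge c_j\}}{S(t\wedge c_j)}.$$
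The weighted average of the first is $1-\hat Y$. That of the second minus the third is $\sigma Z$. So, outside an event of probability at most $9n^{-7}$,
$$\inf_{[0,T]}\hat Y\ge\sigma-3a\varkappa_n,\qquad \|Z-1\|\le\frac{6a\varkappa_n}{\sigma}. \tag{11}$$

Put $\rho_n=72\sigma^{-3}\varkappa_n a^2$, and suppose that $\rho_n\le1$. Then $3a\varkappa_n\le\sigma/2$. Whenever (11) holds, Lemma 3.1 gives
$$D\le\frac{\rho_n}{2}(1+D)\le\frac{\rho_n}2+\frac D2.$$
Since $D$ is finite, this means that $D\le\rho_n$. We have shown that
$$\mathsf P(D>\rho_n)\le9n^{-7}\qquad\text{whenever }\rho_n\le1. \tag{12}$$

By assumption $\rho_n\to0$. The Borel–Cantelli lemma now shows that, almost surely, $\|\hat F_{k,n}-F_k\|\le D\le\rho_n$ for all sufficiently large $n$. The error is finite for each of the remaining $n$. Therefore
$$\eta=1+\sup_{n\ge2}\frac{\|\hat F_{k,n}-F_k\|}{\varkappa_n(\bar a_n^k)^2}$$
is almost surely finite, which gives the first inequality in (4). The second follows from (3). ∎

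**Remark 4.1.** In [1] the product is taken over $(0,t]$. That version vanishes at $t=0$, so it presupposes $F_k(0)=0$. It coincides almost surely with (2) if no $F_m$ has an atom at zero. Theorem 2.1 holds for it whenever $F_k(0)=0$, even if other components have such atoms. Indeed, in that case $|\hat S(0)-1|\le D$. Once $D\le1/2$, that version equals $1-\hat S(t)/\hat S(0)$, and its error is at most $2D/(1-D)\le4D$.

## 5. Concluding remarks

The argument of [1] incurs the factor $\bar a_n^k$ three times: in the deviations of the empirical functions, in passing to the hazard, and in passing from the hazard to the product. Identity (9) replaces the last two steps by one. This both shortens the proof and lowers the exponent in (4).

Inequality (12) is, in addition, an explicit finite-sample bound for weights satisfying (1). We do not claim that its constants or the exponent 2 are optimal.
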